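# Three-Cornered and N-Cornered Hat: How many degrees of freedom are needed to bound every Gaussian clock away from zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence intervals of the three-cornered hat often have a zero lower bound. This paper studies how far any method can avoid this. We consider $N\ge3$ independent Gaussian clocks compared over $\nu$ independent samples, and lower bounds that each have frequentist confidence at least $1-\alpha$ whatever the variances. The probability that all $N$ bounds are positive is at most $\alpha(2^{N-1}/N)^{\nu/2}$, which is sharp as $\alpha\to0$ when $\nu\ge N-1$. With three clocks and 97.5 % bounds, a probability of $1/2$ therefore requires $\nu\ge21$. Adding clocks lowers this requirement to $\nu=3$ and no further: for $\nu\le2$, the probability is at most $2\sqrt{\alpha/e}$ for every $N$ and all variances. For many equal clocks and $\alpha\le1/4$, the optimal probability tends to $\alpha$ if $\nu=1$, to $\sqrt{2e^{-\gamma}\alpha}$ if $\nu=2$, and to 1 if $\nu\ge3$, where $\gamma$ is Euler's constant.

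## I. Introduction

The three-cornered hat of Gray and Allan [1] and the Groslambert covariance [2] recover the stability of individual clocks from pairwise comparisons. Statisticians know the same problem from Grubbs [3]. Thompson [4] gave conservative confidence intervals for it, and Ekstrom and Koppang [5] gave approximate error bars. Vernotte and Lantz [6] proposed Bayesian intervals, which they found reliable from 5 equivalent degrees of freedom (EDF). The KLTS method [7] then removed their Gaussian approximation and reached 1 EDF.

However, these intervals often start at zero. In [6], three equal estimates still give zero lower bounds at 20 EDF. The posterior has three branches, each corresponding to one nearly perfect clock. Relatedly, Truell et al. [8] proved for Gaussian tree models, which include ours, that the maximum likelihood estimate from one sample always sets a variance to zero. These results concern particular procedures. They leave open whether another method, or a larger set of clocks, could exclude zero for every clock.

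This paper answers that question for all methods with guaranteed frequentist coverage, assuming independent Gaussian samples. In the direct problem, we compare the law of the measurements with the laws in which one clock is perfect. In the inverse problem, we deduce limits on every method and construct methods that approach them. We use the classical device of least favorable mixtures [9], and one construction adapts Efron's conditioning on magnitudes [10]. To our knowledge, the resulting bounds and sharp constants are new.

## II. Statement of the problem

### A. Clock comparison

Clock $j\in\{1,\dots,N\}$, with $N\ge3$, produces a vector $z_j\in\mathbb R^\nu$ of normalized frequency increments. The $z_j$ are independent and
$$z_j\sim\mathcal N(0,\sigma_j^2I_\nu),$$
where $\sigma_j^2$ is the Allan variance. Only the differences $z_i-z_j$ are observed. We write $d_{ij}=|z_i-z_j|$ and $\sigma=(\sigma_1,\dots,\sigma_N)$. Equal clocks are denoted by $\sigma=\mathbf 1$.

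Throughout, the number of EDF is the integer number $\nu$ of independent samples, as in the simulations of [6].

### B. Definition of the problem

A **method** computes lower bounds $L_1,\dots,L_N\ge0$ from the differences, possibly with randomization. It is **valid** at level $\alpha\in(0,1)$ if
$$P_\sigma(L_j>\sigma_j^2)\le\alpha\qquad\text{for every } j \text{ and every }\sigma\in(0,\infty)^N.$$
Simultaneous coverage is not required. An equal-tailed 95 % interval corresponds to $\alpha=0.025$.

The method **resolves** the clocks when all the $L_j$ are positive, so that every error bar has a lower end on a logarithmic plot. We study
$$\Pi_{N,\nu}(\alpha;\sigma)=\sup_{\text{valid methods}}P_\sigma(L_1>0,\dots,L_N>0).$$

Counter noise whose law does not depend on $\sigma$ is a form of randomization. All our upper bounds on $\Pi$ therefore remain true in its presence.

## III. Direct problem

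### A. Densities of the measurements

In this section we choose the unit so that the weights $w_j=\sigma_j^{-2}$ sum to 1. Define the residuals $r_j=z_j-\sum_iw_iz_i$. Omitting the factor $(2\pi)^{-(N-1)\nu/2}$, the differences to any one reference clock have density
$$p=\prod_iw_i^{\nu/2}\,\exp\Big(-\frac12\sum_iw_i|r_i|^2\Big),\qquad \sum_iw_i|r_i|^2=\sum_{i<j}w_iw_jd_{ij}^2.\tag{1}$$
This follows by integrating the joint density over a common shift of the $z_i$.

Let $H_j$ be the set of configurations in which $\sigma_j=0$ and the other variances are positive. If those variances are $1/k_i$, the density is
$$p_j=\prod_{i\ne j}k_i^{\nu/2}\exp\big(-k_id_{ij}^2/2\big).\tag{2}$$

### B. Comparison with ensembles containing a perfect clock

Put $K_N=2^{N-1}/N$. We give $p_j$ the variances $\sigma_i^2+\sigma_j^2$, so that the noise of clock $j$ is attributed to each of the others.

**P1.** *With $k_i=w_iw_j/(w_i+w_j)$ in (2), we have everywhere*
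$$p\le K_N^{\nu/2}\sum_jw_jp_j.$$

*Demonstration.* By the arithmetic-geometric mean inequality, $\sum_jw_jp_j\ge\prod_jp_j^{w_j}$. In the exponent of this product, $-d_{ij}^2/2$ has coefficient $w_iw_j$, exactly as in (1). The ratio of the product to $p$ is thus a constant $e^{\nu A/2}$, with
$$A=-\sum_{i<j}(w_i+w_j)\,h\Big(\frac{w_i}{w_i+w_j}\Big)-\sum_jw_j\log w_j,$$
where $h(x)=-x\log x-(1-x)\log(1-x)$.

Let $S=\sum_j\sqrt{w_j}$. Lin's inequality [11] states that $h(x)\le2\log2\,\sqrt{x(1-x)}$. The first term of $A$ is therefore at least $-(S^2-1)\log2$.

The logarithmic Sobolev inequality of the complete graph [12, Theorem A.1] states that every probability vector of length $N\ge3$ satisfies
$$\sum_jw_j\log(Nw_j)\le\frac{\log(N-1)}{N-2}\,(N-S^2).$$
The coefficient on the right is at most $\log2$, so the second term of $A$ is at least $\log N-(N-S^2)\log2$. Adding the two bounds gives $A\ge-\log K_N$. ∎

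### C. Statistics of the residuals

For large ensembles we take $k_i=w_i$ in (2) instead. Since $\sum_iw_id_{ij}^2=\sum_iw_i|r_i|^2+|r_j|^2$, this gives
$$p_j/p=w_j^{-\nu/2}V_j,\qquad V_j=e^{-|r_j|^2/2}.\tag{3}$$
Put $\Lambda=\sum_jV_j$. The residuals are dependent, with
$$\operatorname{Cov}(r_i,r_j)=(\delta_{ij}/w_j-1)\,I_\nu.\tag{4}$$

We use the Brascamp–Lieb inequality in the form of [13, Theorem 1(i)]. If the $X_j$ are centered jointly Gaussian vectors whose joint covariance is at most $\operatorname{diag}(a_j\operatorname{Cov}X_j)$, then $E\prod_jf_j(X_j)\le\prod_j(Ef_j(X_j)^{a_j})^{1/a_j}$ for all measurable $f_j\ge0$.

By (4), this applies to the residuals with $a_j=1/(1-w_j)$. Writing $b_j=w_j/(1-w_j)$, we obtain
$$E\prod_jf_j(r_j)\le\prod_j\big(Ef_j(r_j)^{1+b_j}\big)^{1-w_j},\qquad b_j|r_j|^2\sim\chi^2_\nu.\tag{5}$$

**P2.** *If $\nu=2$, then $E(t-\Lambda)_+\le t^2/e$ for all $t>0$.*

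*Demonstration.* We have $(t-\Lambda)_+\le t\prod_j(1-V_j/t)_+$. With $b=b_j$, the variable $V_j$ has density $bv^{b-1}$ on $(0,1)$. Hence
$$E(1-V_j/t)_+^{1+b}\le t^be^{g(b)},\qquad g(b)=\log\frac{\Gamma(1+b)\Gamma(2+b)}{\Gamma(2+2b)}.$$
Let $\psi$ be the digamma function. Then $g(0)=0$ and $g'(0)=\psi(1)-\psi(2)=-1$. The duplication formula gives $g''(b)=\psi'(2+b)-\psi'(3/2+b)<0$, so $g(b)\le-b$. By (5),
$$E(t-\Lambda)_+\le t\prod_j(t/e)^{w_j}=t^2/e.\qquad∎$$

**P3.** *If $\nu\ge2$ and $Q(x)=P(\chi^2_\nu>2x)$, then for all $x>0$,*
$$P\big(\min_j|r_j|^2>2x\big)\le Q\Big(\frac{x}{N-1}\Big)^{N-1}.$$

*Demonstration.* By (5), the left side is at most $\prod_jQ(b_jx)^{1-w_j}$. The $\chi^2_\nu$ density is log-concave for $\nu\ge2$, hence so is $Q$. Apply Jensen's inequality to $\log Q$ with weights $(1-w_j)/(N-1)$, noting that $\sum_j(1-w_j)b_j=1$. ∎

Finally, let $D=\sum_ke^{-T_k}$, where the $T_k$ are the points of a unit-rate Poisson process on $(0,\infty)$. This variable has the Dickman distribution, whose density equals $e^{-\gamma}$ on $(0,1)$ [14].

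**P4.** *Consider a sequence of finite families of independent vectors $y_i\sim\mathcal N(0,I_2/w_i)$, with $\max w_i\to0$ and $\sum w_i\to1$. Suppose that $\xi=\sum_ic_i\sqrt{w_i}\,y_i+\xi_0$ has law $\mathcal N(0,I_2)$, where the $c_i$ are constants and $\xi_0$ is a centered Gaussian vector (possibly zero) independent of the $y_i$. If $\kappa\to1$ in probability, then*
$$\Big(\xi,\ \sum_ie^{-\kappa|y_i-\xi|^2/2}\Big)\to(Z,D)$$
*in law, where $Z\sim\mathcal N(0,I_2)$ is independent of $D$.*

The demonstration is in Appendix A-1.

## IV. Inverse problem

### A. Principle of the method

A **test** is a function $\varphi$ of the differences with values in $[0,1]$. Its **size** is the supremum of $E\varphi$ over $H_1\cup\dots\cup H_N$. Events are identified with their indicators.

**P5.** *$\Pi_{N,\nu}(\alpha;\sigma)$ is the supremum of $E_\sigma\varphi$ over the tests of size at most $\alpha$.*

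*Demonstration.* Take a valid method, fix $x>0$, and let $\sigma_j\downarrow0$ with the other variances fixed. The law of the differences converges in total variation, so $P(L_j>x)\le\alpha$ on $H_j$. Letting $x\downarrow0$ gives $P(L_j>0)\le\alpha$ on $H_j$. The conditional probability of resolution given the data is thus a test of size at most $\alpha$.

Conversely, take such a test and $0<\eta<1$. Let $R$ be an event of conditional probability $(1-\eta)\varphi$, and put
$$L_j=\epsilon\,1_R\min_{i\ne j}d_{ij}^2.$$
This method resolves the clocks with probability $(1-\eta)E_\sigma\varphi$. It remains to make it valid.

Let $m=\min_{i\ne j}\sigma_i^2$. Each coordinate of $((z_i-z_j)/\sigma_i)_{i\neq j}$ has covariance $I+vv^T$, with $|v|^2\le N\sigma_j^2/m$. So there is $c>0$, depending only on $N$, $\nu$ and $\eta\alpha$, such that $\sigma_j^2\le cm$ puts the law within total variation distance $\eta\alpha$ of a law from $H_j$. In that case $P(R)\le\alpha$.

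If $\sigma_j^2>cm$, then $L_j/\sigma_j^2$ is bounded by $\epsilon(1+1/c)$ times a $\chi^2_\nu$ variable. A small $\epsilon$, independent of $\sigma$, gives validity in this case too. Let $\eta\downarrow0$. ∎

In particular, $\Pi$ is unchanged when $\sigma$ is rescaled, so the normalization of Section III is harmless. For $\nu\ge2$, (3) shows that every test of size at most $\alpha$ satisfies
$$E_\sigma[\varphi\Lambda]\le\alpha\sum_jw_j^{\nu/2}\le\alpha.\tag{6}$$

### B. Case of a fixed number of clocks

**Theorem 1.** *For all $N\ge3$, $\nu\ge1$, $\alpha$ and $\sigma$,*
$$\Pi_{N,\nu}(\alpha;\sigma)\le\alpha K_N^{\nu/2}.$$
*The bound is sharp in two senses as $\alpha\to0$ with $N$ fixed.*

*(a) For each $\nu\ge N-1$, $\Pi_{N,\nu}(\alpha;\mathbf1)/\alpha\to K_N^{\nu/2}$.*

*(b) The least $\nu$ with $\Pi_{N,\nu}(\alpha;\mathbf1)\ge1/2$ is asymptotic to $2\log(1/\alpha)/\log K_N$.*

*Demonstration.* The bound follows from P5 by integrating P1 against a test.

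For sharpness, consider the cone
$$R_\epsilon=\big\{\max_{i<j} d_{ij}^2\le(1+\epsilon)\min_{i<j} d_{ij}^2\big\},$$
and let $n=(N-1)\nu$. Under a density $c\,e^{-F/2}$ on $\mathbb R^n$, with $F$ a quadratic form, the probability of a cone is a fixed multiple of the integral of $cF^{-n/2}$ over its spherical section.

For (1) with $w_j=1/N$, we have $c=N^{-N\nu/2}$ and $F\le(N-1)\max d_{ij}^2/(2N)$. Thus
$$cF^{-n/2}\ge K_N^{\nu/2}\big((N-1)\max d_{ij}^2\big)^{-n/2}.$$
For (2), the arithmetic-geometric mean inequality gives, whatever the $k_i$,
$$cF^{-n/2}\le\big((N-1)\min d_{ij}^2\big)^{-n/2}.$$
Therefore
$$\operatorname{size}(R_\epsilon)\le\theta\,P_{\mathbf1}(R_\epsilon),\qquad\theta=\big((1+\epsilon)^{N-1}/K_N\big)^{\nu/2}.\tag{7}$$

If $\nu\ge N-1$, the cone contains a neighborhood of a regular simplex, so $P_{\mathbf1}(R_\epsilon)>0$. For small $\alpha$, the function $\alpha1_{R_\epsilon}/(\theta P_{\mathbf1}(R_\epsilon))$ is then a test of size at most $\alpha$. Its expectation for equal clocks is $\alpha/\theta$. Letting $\epsilon\downarrow0$ proves (a).

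As $\nu\to\infty$, $P_{\mathbf1}(R_\epsilon)\to1$ by the law of large numbers. For small $\epsilon$, choose the least $\nu$ with $\theta\le\alpha$. Letting $\alpha\to0$ and then $\epsilon\downarrow0$ gives the upper estimate in (b). The lower estimate follows from the bound of the theorem. ∎

*Three clocks.* Here $K_3=4/3$. For $\alpha=0.025$ and any variances, the probability of resolution is below 5.2 % at 5 EDF and below 45 % at 20 EDF. **A probability of $1/2$ requires at least 21 EDF.**

For equal clocks, 35 EDF suffice. With the usual three-cornered hat estimates, set
$$W=\frac{3(\hat\sigma_1^2\hat\sigma_2^2+\hat\sigma_2^2\hat\sigma_3^2+\hat\sigma_3^2\hat\sigma_1^2)}{(\hat\sigma_1^2+\hat\sigma_2^2+\hat\sigma_3^2)^2}.$$
For equal clocks this is the bivariate sphericity statistic, and $P(W\le x)=x^{(\nu-1)/2}$ [15, §10.7]. At $\nu=35$, the event $W\ge0.96$ has probability $1-0.96^{17}>1/2$.

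To bound its size, let $\rho$ be the cosine of the angle at $z_j$ in the triangle $z_1z_2z_3$. Then $W\le3(1-\rho^2)/(2-\rho)^2$, so the event forces $\rho>0.33$. Under $H_j$, $\sqrt{34}\,\rho/\sqrt{1-\rho^2}$ follows Student's law with 34 degrees of freedom. The size is at most $P(t_{34}>2.038)<0.025$.

### C. Case of 1 or 2 EDF

Theorem 1 leaves room for a large gain from additional clocks. At 1 or 2 EDF, that gain is bounded.

**Theorem 2.** *(a) If $\nu\le2$, then for all $N$, $\alpha$ and $\sigma$,*
$$\Pi_{N,\nu}(\alpha;\sigma)\le2\sqrt{\alpha/e}.$$

*(b) Fix $\alpha\le1/4$. Along any sequence of ensembles with $\max_j\sigma_j^{-2}/\sum_i\sigma_i^{-2}\to0$,*
$$\Pi_{N,1}(\alpha;\sigma)\to\alpha,\qquad\limsup\Pi_{N,2}(\alpha;\sigma)\le\sqrt{2e^{-\gamma}\alpha}.$$

*(c) For $\alpha\le1/4$, $\Pi_{N,2}(\alpha;\mathbf1)\to\sqrt{2e^{-\gamma}\alpha}$ as $N\to\infty$.*

For $\alpha=0.025$, no ensemble is resolved at 2 EDF with probability above 19.2 %. The optimum for many equal clocks tends to about 16.8 %.

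*Demonstration.* Let $\nu=2$. Since $t\varphi\le\varphi\Lambda+(t-\Lambda)_+$, (6) gives
$$\Pi_{N,2}(\alpha;\sigma)\le\frac{\alpha+E(t-\Lambda)_+}{t}.\tag{8}$$
Apply P2 with $t=\sqrt{e\alpha}$ to obtain (a). The case $\nu=1$ follows because a method may ignore a sample.

For (b), apply P4 with $y_i=z_i$, $\xi=\sum w_iz_i$ and $\kappa=1$. It gives $E(t-\Lambda)_+\to e^{-\gamma}t^2/2$ for $t\le1$. In (8), choose $t=t_\alpha=\sqrt{2e^\gamma\alpha}$, which is less than 1.

Now let $\nu=1$ and $w_*=\max_jw_j$. By (3), $\Lambda/S$ is the ratio to $p$ of the mixture of the $p_j$ with weights $\sqrt{w_j}/S$. It has mean 1, and $E[\varphi\Lambda/S]\le\alpha$. From (4),
$$EV_j^2=\sqrt{\frac{w_j}{2-w_j}},\qquad EV_iV_j=\sqrt{\frac{w_iw_j}{1-w_iw_j}}\quad(i\ne j).$$
Since $S\ge w_*^{-1/2}$, it follows that
$$E(\Lambda/S)^2\le w_*^{1/2}+(1-w_*^2)^{-1/2}\to1.$$
Hence $\Lambda/S\to1$ in $L^2$, and $E\varphi\le\alpha+o(1)$ uniformly over tests of size at most $\alpha$. The constant test attains $\alpha$.

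For (c), Appendix A-2 constructs, for each $0<t<t_\alpha$, events whose size is eventually below $\alpha$ and whose probability for equal clocks tends to $e^{-\gamma}t$. Apply P5 and let $t\uparrow t_\alpha$. ∎

### D. Case of 3 EDF or more

#### 1) An explicit interval

Choose $1<q<N$ such that $\eta=(qe^{1-q})^{\nu/2}<\alpha$, when such a $q$ exists. Let $\bar z$ be the unweighted mean of the $z_j$.

- **S1.** From the differences, compute $e_j=|z_j-\bar z|$ and $G=\sum_je_j^2$.
- **S2.** Compute $\delta=\sqrt{qG/(N(N-q))}$.
- **S3.** Find $c_\pm$ with $P(\chi^2_\nu>c_+)=P(\chi^2_\nu<c_-)=\alpha-\eta$.
- **S4.** Report $L_j=(e_j-\delta)_+^2/c_+$ and $U_j=(e_j+\delta)^2/c_-$.

**P6.** *For every $\sigma$ and $j$, each of the events $L_j>\sigma_j^2$ and $U_j<\sigma_j^2$ has probability at most $\alpha$.*

*Demonstration.* Given the lengths $|z_i|$, the directions of the $z_i$ are independent and uniform. A uniform unit vector $\omega$ satisfies $E\omega_1^{2k}\le(2k-1)!!/\nu^k$, hence $Ee^{u\cdot\omega}\le e^{|u|^2/(2\nu)}$. Consequently,
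$$Y=\sqrt\nu\,\sum_iz_i\Big/\Big(\sum_i|z_i|^2\Big)^{1/2}$$
satisfies $Ee^{u\cdot Y}\le e^{|u|^2/2}$.

Average over $u\sim\mathcal N(0,xI_\nu)$ with $x=1-1/q$. This gives $Ee^{x|Y|^2/2}\le q^{\nu/2}$, and Markov's inequality gives $P(|Y|^2>\nu q)\le\eta$.

Since $\sum|z_i|^2=G+N|\bar z|^2$, the event $|Y|^2\le\nu q$ is the event $|\bar z|\le\delta$. On it, $L_j\le|z_j|^2/c_+$ and $U_j\ge|z_j|^2/c_-$. A union bound finishes the proof. ∎

#### 2) Accuracy and optimality

Call **ideal** the usual $\chi^2_\nu$ bounds, with tail probability $\alpha$, that a perfect reference clock would provide from $|z_j|^2$.

**Theorem 3.** *Let $\nu\ge3$.*

*(a) Fix $\nu$ and $\alpha$, take $q=\log N$, and let $N\to\infty$ with $\max\sigma_j/\min\sigma_j$ bounded. The ratios of $L_j$ and $U_j$ to the ideal bounds tend to 1 in probability, uniformly over all $N$ clocks. In particular, the probability of resolution tends to 1.*

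*(b) Fix $\nu$, and let $N\to\infty$ with $\log(1/\alpha_N)/N^{1-2/\nu}\to\lambda\in[0,\infty)$. Then both $\sup_\sigma\Pi_{N,\nu}(\alpha_N;\sigma)$ and $\Pi_{N,\nu}(\alpha_N;\mathbf1)$ tend to*
$$\exp\big(-\lambda^{\nu/2}/\Gamma(1+\nu/2)\big).$$

*(c) There is an absolute constant $C$ such that, for all $N\ge3$, $\nu\ge3$ and $\alpha\le1/2$,*
$$\nu N^{1-2/\nu}<\tfrac13\log(1/\alpha)\ \Longrightarrow\ \Pi_{N,\nu}(\alpha;\sigma)<\tfrac12\ \text{ for all }\sigma,$$
$$\nu N^{1-2/\nu}\ge C\log(1/\alpha)\ \Longrightarrow\ \Pi_{N,\nu}(\alpha;\mathbf1)\ge\tfrac34.$$

*Demonstration of (a).* Rescale so that the variances lie in a fixed compact subset of $(0,\infty)$. Then $G=O_P(N)$, so $\delta+|\bar z|=O_P(\sqrt{\log N/N})$. On the other hand, $P(\min_j|z_j|\le x)=O(Nx^\nu)$. As $1/\nu<1/2$, we get $(\delta+|\bar z|)/\min_j|z_j|\to0$ in probability. Finally $\eta\to0$, so $c_\pm$ tend to the ideal quantiles.

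*Demonstration of (b).* If $\min_j|r_j|^2\le2x$, then $\Lambda\ge e^{-x}$. By (6) and P3, for every $\sigma$ and $x>0$,
$$\Pi_{N,\nu}(\alpha;\sigma)\le\alpha e^x+Q\Big(\frac x{N-1}\Big)^{N-1}.\tag{9}$$
As $u\to0$, $1-Q(u)\sim u^{\nu/2}/\Gamma(1+\nu/2)$. For $\lambda>0$, take $x=\lambda'N^{1-2/\nu}$ with $\lambda'<\lambda$. The right side of (9) tends to $\exp(-\lambda'^{\,\nu/2}/\Gamma(1+\nu/2))$. Letting $\lambda'\uparrow\lambda$ gives the upper estimate, which is trivial for $\lambda=0$.

For the lower estimate, take $\sigma=\mathbf1$, $\lambda'>\lambda$ and $q=(2\lambda'/\nu)N^{1-2/\nu}$. Then $\log(1/\eta)\sim\lambda'N^{1-2/\nu}$, so eventually $\eta<\alpha_N$. Moreover, $N^{2/\nu}\delta^2/2\to\lambda'$ and $N^{1/\nu}|\bar z|\to0$ in probability. For every $u>0$,
$$P\big(N^{2/\nu}\min_j|z_j|^2/2>u\big)=Q(uN^{-2/\nu})^N\to e^{-u^{\nu/2}/\Gamma(1+\nu/2)}.$$
The probability of resolution, $P(\min_je_j>\delta)$, therefore tends to this limit at $u=\lambda'$. Let $\lambda'\downarrow\lambda$.

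*Demonstration of (c).* Write $B=\nu N^{1-2/\nu}$, and note that $B>4$. For $u\le1$, a change of variable and Markov's inequality give
$$P(\chi^2_\nu\le4\nu u)\ge u^{\nu/2}P(\chi^2_\nu\le4\nu)\ge\tfrac34u^{\nu/2}.$$
Taking $x=2\nu(N-1)^{1-2/\nu}$ in (9), we obtain $\Pi\le\alpha e^{2B}+e^{-3/4}$. If $\alpha<e^{-3B}$, this is below $e^{-4}+e^{-3/4}<1/2$.

Now let $\sigma=\mathbf1$ and $B\ge C\log(1/\alpha)$. Each $d_{ij}^2/2$ is $\chi^2_\nu$. By Chernoff's bound and a union bound, there is an absolute $C_1$ such that $P(R_{0.1})\ge3/4$ whenever $\nu\ge C_1\log N$. By (7), the size of $R_{0.1}$ is at most
$$\big(N\cdot0.55^{N-1}\big)^{\nu/2}\le e^{-c\nu N}$$
for an absolute $c>0$. This is at most $\alpha$ if $C\ge1/c$, and P5 settles this case.

If $\nu<C_1\log N$, then $C\log2\le B\le C_1N\log N$, so a large $C$ forces $N$ to be large. Use S1–S4 with $q=N^{1-2/\nu}/200\ge N^{1/3}/200$. For large $C$, we have $\eta\le e^{-\nu q/4}<\alpha$.

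With probability at least $7/8$, $G\le8\nu(N-1)$, and then $\delta^2\le9q\nu(N-1)/N^2$. Each $Ne_j^2/(N-1)$ is $\chi^2_\nu$, and $P(\chi^2_\nu\le\nu u)\le(eu)^{\nu/2}$. The probability of failure is thus at most
$$\tfrac18+N(9eq/N)^{\nu/2}=\tfrac18+(0.045\,e)^{\nu/2}<\tfrac14.\qquad∎$$

## V. Conclusion

For independent Gaussian samples, frequent zero lower bounds such as those of [6] cannot be avoided by any method that keeps its frequentist coverage. With 97.5 % bounds, three clocks need at least 21 EDF to be resolved half of the time. A large ensemble of comparable clocks needs only 3 EDF, and then performs asymptotically like a perfect reference for all its members at once. At 2 EDF, no ensemble is resolved as often as one time in five.

Two constants remain undetermined. The exact requirement for three clocks lies between 21 and 35 EDF. At 2 EDF and $\alpha\le1/4$, the supremum of $\Pi$ over all finite ensembles lies between $1.05\sqrt\alpha$ and $1.22\sqrt\alpha$. Overlapping estimators, for which the EDF is only an approximation, are not covered.

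## Appendix

### A-1. Demonstration of P4

Fix $M>0$. Generate each $y_i$ from three independent objects:

- a Bernoulli variable deciding whether $|y_i|\le M$, an event of probability at most $w_iM^2/2$;
- a vector $y_i^{\rm in}$ with the conditional law inside that disc;
- a vector $y_i^{\rm out}$ with the conditional law outside it.

Define $\xi'$ like $\xi$, with $y_i^{\rm out}$ in place of $y_i$. It is independent of the points falling in the disc. We have $\sum c_i^2\le1$ and $w_iE|y_i^{\rm out}|^2=2+w_iM^2$. The terms of $\xi-\xi'$ are independent and centered, so
$$E|\xi-\xi'|^2\le\sum_ic_i^2\,\frac{w_iM^2}{2}\,(2+2w_iM^2)\to0.$$

The sum of the densities of the $y_i$ tends to $1/(2\pi)$ uniformly on the disc. By the law of rare events, the points in the disc converge to a Poisson process of that intensity. As $M$ is arbitrary, $(\xi,\{y_i\})$ converges in law to $(Z,\mathcal P)$, where $\mathcal P$ is a planar Poisson process of intensity $1/(2\pi)$ independent of $Z$.

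By translation invariance, $\mathcal P-Z$ is again such a process, independent of $Z$. The map $y\mapsto|y|^2/2$ sends it to a unit-rate process on $(0,\infty)$. This proves the joint convergence when the sum is restricted to $|y_i-\xi|\le M$ and $D$ is restricted to $T_k\le M^2/2$.

It remains to bound the other terms. Each $y_i-\xi$ is an isotropic Gaussian vector with coordinate variance at least $(w_i^{-1/2}-1)^2$. Its density is therefore eventually at most $w_i/\pi$. On the event $\kappa\ge1/2$, the omitted terms have total expectation $O(e^{-M^2/4})$. Let $M\to\infty$. ∎

### A-2. An asymptotically optimal test at 2 EDF

Let $\nu=2$, $0<t<t_\alpha$, $e_j=|z_j-\bar z|$ and $s^2=\sum_je_j^2/(2N)$. Let $R$ be the event that the following three scale-invariant conditions hold:

1. $\sum_j\exp\big(-Ne_j^2/(2s^2)\big)<t$;
2. $\max_je_j^2\le N^{1/4}s^2$;
3. at most $N^{7/8}$ indices satisfy $e_j^2\le N^{-1/4}s^2$.

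#### 1) Probability for equal clocks

For $\sigma=\mathbf1$, we have $s^2\to1$ in probability and $\max e_j^2=O_P(\log N)$. The expected number of indices with $e_j^2\le2N^{-1/4}$ is $O(N^{3/4})$. Conditions 2 and 3 thus hold with probability tending to 1.

Apply P4 with $y_i=\sqrt N z_i$, $\xi=\sqrt N\bar z$ and $\kappa=s^{-2}$. It gives $P(R)\to P(D<t)=e^{-\gamma}t$.

#### 2) Size

It suffices to show that $\limsup P(R)\le e^{-\gamma}t^2/2$ along every sequence of configurations with one perfect clock, since this value is below $\alpha$. By symmetry and scaling, assume $z_N=0$ and $\sum_i\sigma_i^2=N$. Then $Es^2\le1$ and $\xi=\sqrt N\bar z\sim\mathcal N(0,I_2)$. Passing to subsequences, there are three cases.

*Some $\sigma_i^2\ge N^{1/2}$.* Condition 2 implies $|z_i|^2=d_{iN}^2\le4N^{1/4}s^2$. The probability of this tends to 0.

In the other two cases, all $\sigma_i^2<N^{1/2}$. Then $\sum|z_i|^2/(2N)$ has mean 1 and variance at most $N^{-1/2}$, so $s^2\to1$ in probability.

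*At least $cN$ clocks have $\sigma_i^2<N^{-1/2}$, for a fixed $c>0$.* Each of them has $Ee_i^2=O(N^{-1/2})$. By Markov's inequality, with probability tending to 1 at least half of them have $e_i^2\le N^{-1/4}s^2$. Condition 3 then fails.

*Only $o(N)$ clocks have $\sigma_i^2<N^{-1/2}$.* Let $J$ be the set of the other clocks. For $i\in J$, put $y_i=\sqrt Nz_i$ and $w_i=1/(N\sigma_i^2)\le N^{-1/2}$. The Cauchy–Schwarz inequality gives
$$\sum_{i\in J}w_i\ge\frac{|J|^2}{N\sum_i\sigma_i^2}=\frac{|J|^2}{N^2}\to1.$$
We can therefore choose $I\subset J$ with $\sum_{i\in I}w_i\to1$.

In condition 1, keep only the terms of $I$ and that of the perfect clock. By P4, this smaller sum converges in law to $D+U$, where $U=e^{-|Z|^2/2}$ is uniform on $(0,1)$ and independent of $D$. Hence
$$\limsup P(R)\le P(D+U\le t)=e^{-\gamma}t^2/2.\qquad∎$$
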